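\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\reals}{\mathbb{R}}

\title{\bf A Short Stability Proof for Risk-Averse, Linear-Quadratic\\ Model Predictive Control under a Terminal Weight Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the stability theorem of Chow and Pavone for risk-averse model predictive control (MPC). The setting is theirs: an unconstrained linear system with finitely many multiplicative disturbance scenarios, positive definite quadratic costs, a time-invariant nested polytopic risk measure, and a matrix inequality on the terminal weight. The proof rests on one comparison, namely that an optimal plan costs no more than any shorter plan. Applied to the empty plan and to the tail of the optimal plan, it gives exponential contraction at once, with no Bellman equation, no estimate on products of system matrices, and no separate Lyapunov lemma. The comparison is a form of the classical monotonicity property of MPC, and the gain lies in the steps that are removed. The resulting bound is explicit and independent of the horizon, and it is attained in examples.
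\end{abstract}

\section{Introduction}\label{sec:intro}

A model predictive controller plans over a finite horizon, applies the first input, and plans again. Optimality of each plan does not by itself make the closed loop stable, and the usual remedy is a condition on the terminal cost \cite{Mayne}. Chow and Pavone \cite{CP} carried this remedy over to objectives built from the time-consistent risk measures of Ruszczy\'nski \cite{Rus}. Their main result \cite[Theorem VII.1]{CP} concerns unconstrained linear systems with multiplicative uncertainty and positive definite quadratic costs. It states that a matrix inequality on the terminal weight forces the nested risk of the squared state to decay exponentially.

The proofs of this result and of its extensions that we know of follow two routes. (1) The \emph{shifting} route \cite{CP,Singh} turns the solution at one time into a candidate at the next, bounds the optimal cost from above by a second argument, and invokes a risk-sensitive Lyapunov lemma. (2) The \emph{dynamic programming} route of Sopasakis, Herceg, Bemporad, and Patrinos \cite{Sop}, also taken in \cite{SP,Li}, identifies the optimal cost with an iterate of a Bellman operator, shows that the iterates decrease, and again invokes a Lyapunov lemma. Specialized to the setting of \cite{CP}, the second route is the simplest earlier proof known to us.

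The aim of this paper is to show that one inequality does the work of these steps. The terminal condition says that a plan can always be prolonged at no extra cost. Hence the optimal cost $V$ lies below the cost of \emph{every} plan that is no longer than the horizon. Now split an optimal plan into its first stage and its tail. The first stage costs at least a fixed fraction $\alpha$ of the cost of the empty plan, and the tail is itself a shorter plan. Therefore
\[
V(\text{current state})\ \ge\ \alpha\,V(\text{current state})+\text{risk of }V(\text{next state}),
\]
which is the desired contraction.

The ingredients are classical. Appending the terminal controller, and the resulting decrease of the optimal cost with the horizon, are standard in deterministic MPC \cite{Mayne,RMD} and have their roots in the monotonicity of Riccati iterations \cite{Bitmead}. In the risk-neutral case, Chatterjee and Lygeros \cite{CL} bound the optimal cost in terms of the terminal cost and derive a geometric drift inequality. The practice of arguing from monotonicity of the cost recursion is that of abstract dynamic programming \cite{Bert}. We claim no new stability principle.

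The contribution is twofold. First, we prove the theorem of \cite{CP} at full strength directly from the definitions, without the growth estimate of the first route or the dynamic programming theorem of the second. Second, we show by examples that the bound so obtained can be attained, and that the proof applies to restricted policy classes for which the Bellman equation is false.

We proceed as follows. Sections \ref{sec:risk} and \ref{sec:sys} recall the risk measure and the model, and Section \ref{sec:prob} states the control problem. Section \ref{sec:stab} contains the theorem and its entire proof. Section \ref{sec:disc}, on which the proof does not depend, gives the comparison with earlier work and the examples. Section \ref{sec:conc} concludes.

\section{Review of Dynamic Risk Measures}\label{sec:risk}

Let $w$ be a random variable with values in $\{w^{[1]},\ldots,w^{[L]}\}$, each of positive probability. We identify a cost $Z$ that depends on $w$ with the vector $(Z(1),\ldots,Z(L))$.

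\begin{definition}[Polytopic Risk Measure]
Let $\mathcal U$ be a nonempty polytope of probability vectors in $\reals^L$, with vertices $q_1,\ldots,q_m$. The associated risk measure is
\begin{equation}\label{eq:rho}
\rho(Z):=\max_{q\in\mathcal U}\sum_{j=1}^L q(j)Z(j)=\max_{1\le l\le m}\sum_{j=1}^L q_l(j)Z(j).
\end{equation}
\end{definition}

Two properties are immediate:
\begin{itemize}
\item \emph{Monotonicity:} $Z\le W$ componentwise implies $\rho(Z)\le\rho(W)$.
\item \emph{Positive homogeneity:} $\rho(tZ)=t\rho(Z)$ for $t\ge0$.
\end{itemize}

\begin{definition}[Nested Risk Measure]
Let $w_0,w_1,\ldots$ be independent copies of $w$, and let $Z_h$ be a function of $w_0,\ldots,w_{h-1}$. Then
\begin{equation}\label{eq:nested}
\rho_{0,k}(Z_0,\ldots,Z_k):=Z_0+\rho\bigl(Z_1+\rho(Z_2+\cdots+\rho(Z_k)\cdots)\bigr),
\end{equation}
where the $\rho$ in front of $Z_{h+1}$ acts on $w_h$, the earlier disturbances being held fixed.
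\end{definition}

This is the Markov dynamic polytopic risk measure of \cite{CP}, under the standing assumption made there that the polytope depends on neither time nor state.

\section{Model Description}\label{sec:sys}

The state $x_k\in\reals^{N_x}$ starts from a deterministic $x_0$ and evolves according to
\begin{equation}\label{eq:sys}
x_{k+1}=A(w_k)x_k+B(w_k)u_k,
\end{equation}
with no constraint on $x_k$ or on the input $u_k\in\reals^{N_u}$. We write $A_j=A(w^{[j]})$ and $B_j=B(w^{[j]})$. The stage cost is $c(x,u)=x^TQx+u^TRu$ and the terminal cost is $x^TPx$, where $Q$, $R$, and $P$ are symmetric and positive definite.

\section{Problem Formulation}\label{sec:prob}

The stability notion is that of \cite{CP}.

\begin{definition}[Risk-Sensitive Exponential Stability]
A closed-loop system is uniformly globally risk-sensitive exponentially stable (UGRSES) if, for some $C\ge0$ and $\lambda\in[0,1)$,
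\[
\rho_{0,k}(0,\ldots,0,x_k^Tx_k)\le C\lambda^k\,x_0^Tx_0\qquad\text{for all $x_0\in\reals^{N_x}$ and $k\ge0$.}
\]
\end{definition}

A \emph{policy} is any map $\mu:\reals^{N_x}\to\reals^{N_u}$, and a matrix $F$ is identified with the policy $x\mapsto Fx$. A \emph{plan} is a finite, possibly empty, sequence of policies. We write $(\mu,\tau)$ for the policy $\mu$ followed by the plan $\tau$, and $(\tau,\mu)$ for $\tau$ followed by $\mu$. The cost of a plan $\sigma=(\mu_0,\ldots,\mu_{n-1})$ from the state $x$ is
\[
J_\sigma(x):=\rho_{0,n}\bigl(c(x_0,u_0),\ldots,c(x_{n-1},u_{n-1}),\,x_n^TPx_n\bigr),
\]
evaluated along \eqref{eq:sys} with $x_0=x$ and $u_h=\mu_h(x_h)$. Reading off the outermost layer of \eqref{eq:nested}, this definition becomes
\begin{equation}\label{eq:J}
J_\emptyset(x)=x^TPx,\qquad
J_{(\mu,\tau)}(x)=c(x,\mu(x))+\rho\Bigl(J_\tau\bigl(A(w)x+B(w)\mu(x)\bigr)\Bigr).
\end{equation}
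No optimization is involved in \eqref{eq:J}. The problem solved online in \cite{CP} is the following.

\begin{quote}
{\bf Optimization Problem $\mathcal{MPC}$} --- For a horizon $N\ge1$ and the current state $x$, find
\[
V(x):=\min\{J_\sigma(x):\ \sigma\text{ is a plan of length }N\}.
\]
\end{quote}

At each state $x$ the controller selects a minimizer $(\mu,\tau)$, which may depend on $x$ in any way, and applies
\begin{equation}\label{eq:law}
\pi^{MPC}(x):=\mu(x).
\end{equation}
As in \cite{CP}, the definition of this law presupposes a minimizer. One always exists; see Section \ref{sec:var}.

\section{Risk-Sensitive Stability}\label{sec:stab}

The following is \cite[Theorem VII.1]{CP}, with explicit constants and with the strict matrix inequality assumed there relaxed to a weak one.

\begin{theorem}[Stability of the Risk-Averse MPC Law]\label{thm:main}
In the setting of Sections \ref{sec:risk}--\ref{sec:prob}, suppose that some matrix $F$ satisfies
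\begin{equation}\label{eq:term}
Q+F^TRF+\sum_{j=1}^Lq_l(j)\,(A_j+B_jF)^TP(A_j+B_jF)\preceq P,\qquad l=1,\ldots,m.
\end{equation}
Let $\alpha$ be the largest number with $\alpha P\preceq Q$; since $0\prec Q\preceq P$, it lies in $(0,1]$. Then, for every horizon $N\ge1$, system \eqref{eq:sys} under the law \eqref{eq:law} satisfies
\begin{equation}\label{eq:bound}
\rho_{0,k}(0,\ldots,0,x_k^TQx_k)\le(1-\alpha)^k\,x_0^TPx_0\qquad\text{for all $x_0$ and $k\ge0$.}
\end{equation}
In particular, it is UGRSES with $C=\lambda_{\max}(P)/\lambda_{\min}(Q)$ and $\lambda=1-\alpha$.
\end{theorem}

\begin{proof}
We first compare $V$ with the cost of shorter plans. Evaluating the quadratic forms in \eqref{eq:term} at an arbitrary state and maximizing over $l$ gives $J_{(F)}\le J_\emptyset$. By \eqref{eq:J} and monotonicity, a pointwise inequality between the costs of two plans persists when the same policy is put in front of both. Hence $J_{(\tau,F)}\le J_\tau$ for every plan $\tau$. Appending $F$ until the length is $N$, we obtain
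\begin{equation}\label{eq:key}
V\le J_\tau\qquad\text{for every plan $\tau$ of length at most $N$.}
\end{equation}

Let $(\mu,\tau)$ be the minimizer selected at $x$, and let $x^+=A(w)x+B(w)\mu(x)$ be the next closed-loop state. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
V(x)&=c(x,\mu(x))+\rho\bigl(J_\tau(x^+)\bigr)\\
&\ge\alpha J_\emptyset(x)+\rho\bigl(J_\tau(x^+)\bigr)\ \ge\ \alpha V(x)+\rho\bigl(V(x^+)\bigr),
\end{aligned}
\end{equation}
where the first inequality uses $Q\succeq\alpha P$, and the second uses \eqref{eq:key} for $\emptyset$ and for $\tau$.

Thus $\rho(V(x^+))\le(1-\alpha)V(x)$ at every state. By monotonicity and homogeneity, we may apply this to the $k$ layers of \eqref{eq:nested}, from the innermost outward:
\[
\rho_{0,k}(0,\ldots,0,V(x_k))\le(1-\alpha)^kV(x_0)\le(1-\alpha)^kJ_\emptyset(x_0).
\]
This yields \eqref{eq:bound}, because every nonempty plan costs at least $x^TQx$ from $x$, and so $V(x_k)\ge x_k^TQx_k$.
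\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Comparison with earlier proofs}

The proof in \cite{CP} has three parts. It obtains a decrease of $V$ by comparing the problems at consecutive times, with two auxiliary random variables added and subtracted inside the nested risk. It obtains an upper bound on $V$ by applying zero input and estimating all products of at most $N$ of the matrices $A_j$, which gives a constant that depends on $N$. It then converts these facts into a decay rate by \cite[Lemma VI.1]{CP}. Here the first two parts are replaced by \eqref{eq:key}, which compares plans from the same state. Since \eqref{eq:chain} is already a contraction, only the iteration remains of the third.

To prove the same theorem by the route of \cite{Sop}, one introduces $V_0=J_\emptyset$ and
\begin{equation}\label{eq:bellman}
V_{n+1}(x)=\inf_u\bigl\{c(x,u)+\rho\bigl(V_n(A(w)x+B(w)u)\bigr)\bigr\}.
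\end{equation}
One must show that $V_N$ is the value of problem $\mathcal{MPC}$ and that $\pi^{MPC}(x)$ attains the last infimum. This is a dynamic programming theorem, which rests on interchanging minimization and risk; see \cite[Section 2.4]{Sop} and \cite{Rus}. One then shows $V_{n+1}\le V_n$ by induction and applies a Lyapunov lemma \cite[Lemma 5]{Sop}. The proof above has no counterpart of the first step. It never optimizes over a horizon other than $N$, and it never asserts that the tail $\tau$ is optimal for anything.

The saving over this second route is the smaller of the two. Once dynamic programming is granted, \eqref{eq:key} is the familiar statement that $V_N\le V_n$ for $n\le N$. Moreover, \cite{Singh,Sop,SP,Li} treat constrained or nonlinear systems, which we do not. The removal of dynamic programming is nevertheless more than a change of notation. The proof of Theorem \ref{thm:main} only deletes the first policy of a plan and appends $F$. It therefore holds word for word when all policies must belong to a prescribed set containing $F$, provided the minimum is attained. For such a set the optimal costs need not obey \eqref{eq:bellman}.

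\begin{example}[Failure of the Bellman Equation]
Let $N_x=N_u=1$ and $L=2$, and let $\rho$ be the expectation with equal weights. Take $A_1=1$, $A_2=0$, $B_1=B_2=Q=R=1$, and $P=4$. With $F=0$, condition \eqref{eq:term} reads $3\le4$. Allow only constant policies, and let $W_n$ be the optimal cost over plans of length $n$. The constant policy $v$ costs
\[
J_{(v)}(y)=\tfrac{11}{5}y^2+5\bigl(v+\tfrac25y\bigr)^2,
\]
so $W_1(y)=\frac{11}{5}y^2$. In a plan $(u,v)$ started at $x$, the same $v$ must serve both successors $x+u$ and $u$. Minimizing over $v$ gives
\[
W_2(x)=\min_u\bigl\{c(x,u)+\rho\bigl(W_1(A(w)x+B(w)u)\bigr)\bigr\}+\tfrac15x^2.
\]
Thus \eqref{eq:bellman} fails at every $x\ne0$, while our proof still gives \eqref{eq:bound} with $\alpha=1/4$.
\end{example}

\subsection{Tightness of the bound}

The factor $(1-\alpha)^k$ in \eqref{eq:bound} cannot be replaced by a smaller function of $\alpha$, $k$, and $N$.

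\begin{example}[A Weighted Shift]
Fix $\alpha\in(0,1)$, $k\ge1$, and $t\in[\alpha,1]$, and let $e_0,\ldots,e_k$ be the standard basis of $\reals^{k+1}$. Take a single scenario with $B=0$ and
\[
Ae_i=t\sqrt{1-\alpha}\;e_{i+1}\quad(i<k),\qquad Ae_k=0.
\]
Let $P=I$, $R=I$, $Q=\operatorname{diag}(\alpha,\ldots,\alpha,t)$, and $F=0$. The matrix $Q+A^TA$ is diagonal, with entries $\alpha+t^2(1-\alpha)$ and $t$. Hence \eqref{eq:term} holds, and it holds strictly if $t<1$. From $x_0=e_0$, for any horizon,
\[
x_k^TQx_k=t^{2k+1}(1-\alpha)^k\,x_0^TPx_0.
\]
So \eqref{eq:bound} is an equality for $t=1$, and equality is approached under the strict hypothesis of \cite{CP} as $t\uparrow1$.
\end{example}

\subsection{History-dependent plans and existence of minimizers}\label{sec:var}

The convex programming algorithm of \cite{CP} optimizes over history-dependent plans. Such a plan has the form $(\mu,\tau_1,\ldots,\tau_L)$, where the tail $\tau_j$ is followed if $w=w^{[j]}$. The proof covers this case: append $F$ to every branch to get \eqref{eq:key}, and use \eqref{eq:key} for each $\tau_j$ in \eqref{eq:chain}.

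For completeness we check that the law \eqref{eq:law} is well defined. This is the usual backward induction, and it plays no part in the proof that a given MPC law is stabilizing. Suppose that $J_\tau$ is continuous and is, at every state, the least cost among plans of length $n$. The empty plan has this property for $n=0$. The function
\[
g(x,u)=c(x,u)+\rho\bigl(J_\tau(A(w)x+B(w)u)\bigr)
\]
is continuous and at least $u^TRu$. Its minimization over $u$ can therefore be restricted to $u^TRu\le g(x,0)$, and hence to one compact set as $x$ ranges over a bounded set. It follows that a minimizer $\mu(x)$ exists and that $J_{(\mu,\tau)}=\min_ug(\cdot,u)$ is continuous. By \eqref{eq:J} and monotonicity, $(\mu,\tau)$ has the least cost at every state among plans of length $n+1$.

\section{Conclusion and Future Work}\label{sec:conc}

In the unconstrained linear-quadratic setting of Chow and Pavone, the terminal condition implies that no shorter plan is cheaper than the optimal one, and risk-sensitive exponential stability follows from two instances of this comparison. With a terminal constraint, the empty plan is admissible only on the terminal set, so the first-stage estimate in \eqref{eq:chain} is available only there. It would be of interest to find an equally short argument that gives an explicit rate on the whole feasible set.

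\end{document}
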